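# Exceptions and Large Weights in an Infinite Attribute Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum (1992) showed that K-CNF and K-DNF formulas can be learned in polynomial time when each example is a list of at most $n$ attributes from an unbounded vocabulary. Later work extended this to decision lists whose labels change a bounded number of times. We give a polynomial-time algorithm for a larger class, in which rules that test only for absent attributes may be inserted anywhere, with any labels. The class contains all alternating nestings of monotone K-CNFs with arbitrary K-DNFs, and, after a simple recoding, all K-decision lists of the standard model. Along the way we show that the optimal mistake bound for monotone K-CNF is exactly $\binom{n+K}{K}$.

We also remove the membership queries from Blum's general transformation, at subexponential cost, for classes whose standard mistake bound is nearly linear. Parities and arbitrary linear threshold functions of $r$ attributes are thus learnable in time $(nr)^{O(\sqrt r)}$. The earlier bounds were exponential in $r$.

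**Keywords:** Mistake bounds, infinite attribute model, decision lists, threshold functions, parity.

## 1 Introduction

Imagine learning how an office handles applications, each described by the few documents and remarks attached to it. An application without a signature is refused. Otherwise, one with a sponsor's letter is accepted. Otherwise, one with neither a payment nor a waiver is refused, and so on through many layers of exceptions. We must discover which items matter, out of a vocabulary too large to list, and at the same time put the rules in the right order.

Each of these tasks alone is well understood. Over a fixed set of attributes, decision lists are learnable (Rivest, 1987; Helmbold et al., 1990). Over an infinite set, Blum (1992) learns monotone K-CNF with $(n+1)^K$ mistakes, and K-CNF formulas of $r$ clauses with $(rK+1)(n+1)^K$ mistakes, where $n$ bounds the size of an example. He leaves decision lists open.

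Blum, Hellerstein, and Littlestone (1995) showed that, for classes closed under projection and embedding, an attribute-efficient algorithm such as Winnow (Littlestone, 1988) carries over to the infinite attribute model. This gives mistake bounds logarithmic in $n$ for K-CNF. It also gives polynomial bounds for lists whose labels alternate a constant number of times (Dhagat and Hellerstein, 1994; Valiant, 1999; Nevo and El-Yaniv, 2002; see also Bun and Fang, 2026). For unrestricted lists of length $r$, the bounds of Klivans and Servedio (2006) are exponential in about $r^{1/3}$. Winnow's guarantee needs a threshold representation with small weights, and alternating lists have none of constant degree (Beigel, 1994).

We prove three results. All the algorithms are deterministic.

- **An exact bound (Theorem 1).** The optimal mistake bound for monotone K-CNF is $\binom{n+K}{K}$. For large $n$ this improves $(n+1)^K$ by a factor of about $K!$.

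- **A larger class in polynomial time (Theorem 2, the main result).** Take a K-decision list of $r$ rules and ignore those whose attributes are all negated. If the remaining labels form at most $D$ runs, the list is learnable with $\binom{n+K}{K}\cdot O(rK\log n)^{D+1}$ mistakes. K-CNF and K-DNF have $D\le 1$. So do lists like the office's, however often their labels alternate.

- **No membership queries (Theorem 3).** Every class that is efficiently learnable in the standard model with a number of mistakes nearly linear in the dimension is learnable in the infinite attribute model in time $(nr)^{O(\sqrt r)}$, where $r$ is the number of relevant attributes.

The gain in Theorem 2 is in the class learned. On plain K-CNF, Winnow makes fewer mistakes. We do not settle whether all decision lists are learnable in polynomial time.

## 2 The model

An *example* $x$ is a set of at most $n$ attributes from an infinite space, where $n\ge2$. A *concept* $f$ labels examples 0 or 1 and depends only on finitely many *relevant* attributes. In each stage an adversary presents an example, the learner predicts its label, and the label is revealed. We bound the total number of mistakes and the time per stage, comparing attribute names at unit cost. We assume that the parameters of the class are known. Unknown $n$ and $r$ can be handled by doubling and restarting. Logarithms are to base 2.

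A *K-term* is a pair $(P,N)$ of disjoint attribute sets with $|P|+|N|\le K$, where $K\ge1$. An example $x$ *satisfies* it if $P\subseteq x$ and $N\cap x=\emptyset$. We use two kinds of test.

- A *presence test* is a K-term with $P\ne\emptyset$.
- An *absence test* is a disjunction of finitely many K-terms with $P=\emptyset$. Equivalently, it is the negation of a monotone K-CNF.

A *K-list* is a sequence of rules $(T_1,b_1),\dots,(T_r,b_r)$. Each $T_i$ is a test, each $b_i$ is a label, and $T_r$ is the always-true term $(\emptyset,\emptyset)$. The first rule whose test is satisfied *decides* the example and supplies its label. Every K-decision list in Rivest's sense is a K-list. We speak of presence rules and absence rules according to their tests.

**Definition 1** *Rule $j$* overrides *rule $i$ if $b_j\neq b_i$ and some presented example satisfies $T_i$ but is decided by rule $j$. The* depth *of the list is the largest number of rules in a chain of presence rules, each overriding the next.*

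An overriding rule comes earlier in the list and has the opposite label. So if the labels of the presence rules form at most $D$ runs, the depth is at most $D$ on every sequence of examples.

## 3 Learning algorithms

Absence tests and presence tests call for different treatment. Sparse examples can refute absence tests only a bounded number of times, so the learner may begin by believing all of them. Presence tests must be discovered, and each attempt at discovery brings in false candidates that cause further mistakes.

We build a *detector* for each kind of test. A detector is a data structure that, given an example, either fires or stays silent. We then arrange the detectors so that false candidates cannot keep producing more false candidates.

### 3.1 Absence tests and monotone K-CNF

ABSENCE-DETECTOR

1. Keep a list $X$ of examples, initially empty.
2. Fire on $x$ if some set $N$ of at most $K$ attributes is disjoint from $x$ and meets every member of $X$.
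3. REJECT$(x)$, allowed only when the detector fires on $x$, appends $x$ to $X$.

To carry out step 2, start from $N=\emptyset$. While some member of $X$ is not met and $|N|<K$, branch on which of its attributes outside $x$ to add. The search has at most $(n+1)^K$ nodes. This is essentially Blum's method of growing clauses from seeds.

We analyze it with the skew form of Bollobás's set-pair inequality (Frankl, 1982), a standard tool for bounding representative families of sets.

> If $|A_t|\le n$, $|N_t|\le K$ and $A_t\cap N_t=\emptyset$ for $t=1,\dots,m$, and $A_s\cap N_t\ne\emptyset$ whenever $s<t$, then $m\le\binom{n+K}{K}$.

**Lemma 1** *(a) If no rejected example satisfies the absence test $T$, then ABSENCE-DETECTOR fires on every example satisfying $T$. (b) REJECT is called at most $\binom{n+K}{K}$ times.*

**Proof:** For (a), let $x$ satisfy a term $(\emptyset,N)$ of $T$. Every rejected example meets $N$, so $N$ passes step 2. For (b), let $A_t$ be the $t$th rejected example and let $N_t$ be a set that made the detector fire on it. These pairs satisfy the hypotheses of the inequality. ∎

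**Theorem 1** *The optimal deterministic mistake bound for monotone K-CNF formulas, with no limit on the number of clauses, is exactly $\binom{n+K}{K}$. For fixed $K$ it is achieved in polynomial time.*

**Proof:** Predict 0 exactly when ABSENCE-DETECTOR fires, and reject each positive example on which it fires. The negation of the target is an absence test that no rejected example satisfies. By Lemma 1(a) there are no mistakes on negative examples, and Lemma 1(b) bounds the others.

For the lower bound, fix a set $U$ of $n+K$ attributes. For each $K$-subset $N$ of $U$, the example $U\setminus N$ violates the clause $\bigvee_{a\in N}a$ and satisfies every other monotone clause on $K$ attributes of $U$. Hence every labeling of these $\binom{n+K}{K}$ examples agrees with some monotone K-CNF, and the adversary can contradict every prediction. ∎

### 3.2 Presence tests

The second detector attaches Winnow weights to seeds. Blum (1992, Section 4) remarks that the two techniques can be combined. We need a version whose guarantee holds however the calls are chosen.

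PRESENCE-DETECTOR

1. Keep a multiset of K-terms with positive weights, initially empty. Fire on $x$ if the terms satisfied by $x$ have total weight at least 1.
2. PROMOTE$(x)$ is allowed only when the detector is silent on $x$. Double the weight of each term satisfied by $x$. Then, for each $P\subseteq x$ with $|P|\le K$, insert a new copy of $(P,\emptyset)$ with weight $(n+1)^{-K}$.
3. REJECT$(x)$ is allowed only when the detector fires on $x$. Delete each term $(P,N)$ satisfied by $x$. If it had weight $w$ and $|P|+|N|<K$, insert $(P,N\cup\{a\})$ with weight $w/(2n)$ for each $a\in x\setminus P$.

Let
$$\Gamma=\lceil K\log(2n(n+1))\rceil+1 .$$

**Lemma 2** *(a) If no rejected example satisfies the K-term $T$, then PROMOTE is called at most $\Gamma$ times on examples satisfying $T$. (b) There are at most four times as many calls to REJECT as to PROMOTE.*

**Proof:** For (a), write $T=(P,N)$. The first promotion on an example satisfying $T$ inserts a copy of $(P,\emptyset)$. Starting from this copy, we follow a stored term $(P,N')$ with $N'\subseteq N$.

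Suppose REJECT$(x)$ deletes the followed term. Then $x$ satisfies $(P,N')$ but not $T$, so $x$ contains some $a\in N\setminus N'$. In particular $|P|+|N'|<K$ and $a\notin P$. Thus $(P,N'\cup\{a\})$ is inserted, and we follow it instead. This happens at most $K$ times, and each time the followed weight is divided by $2n$.

Every later promotion on an example satisfying $T$ doubles the followed weight. Just before the $m$th such promotion, for $m\geq2$, that weight is therefore at least $2^{m-2}(2n(n+1))^{-K}$. It is also below 1, since the detector is silent. Hence $m\le\Gamma$.

For (b), a promotion adds less than 1 to the total weight by doubling, and at most 1 by insertion. A rejection removes weight at least 1 and puts back at most half of what it removes, so it lowers the total by at least $1/2$. The total starts at 0 and is never negative. ∎

A copy of $(P,\emptyset)$ has at most $n^{K-|P|}$ descendants stored at any time. So each promotion accounts for at most $\sum_{j\le K}\binom nj n^{K-j}\le3n^K$ stored terms.

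### 3.3 Decision lists

We place detectors on levels, as in the usual on-line algorithm for decision lists (Helmbold et al., 1990). Each detector also has a *rank*. Levels determine which detector makes the prediction. Ranks determine which detectors may acquire new candidates when the prediction is wrong.

In the algorithms for bounded alternation (Valiant, 1999; Nevo and El-Yaniv, 2002), every alternation multiplies the mistake bound. Here the number of levels may be large, and only the ranks multiply the bound. We also provide spare levels, since a correct rule can be wrongly blamed before its exceptions have been discovered.

LEARN-K-LIST

1. Let $L=r(\Gamma+1)$. Create a detector $(\ell,b,d)$ for each level $\ell\in\{1,\dots,L\}$, label $b\in\{0,1\}$ and rank $d\in\{1,\dots,D+1\}$. Those of rank $D+1$ are absence detectors. The others are presence detectors.
2. Given $x$, find the smallest level $\ell$ at which some detector fires. Choose one such detector $(\ell,b,d)$ and predict $b$. (If none fires, predict 0 and change nothing. We show that this never happens.)
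3. If the prediction is wrong, call REJECT$(x)$ on the chosen detector. Call PROMOTE$(x)$ on every detector $(\ell',1-b,d')$ with $\ell'<\ell$ and $d'<d$.

The promotions are allowed, because $d'\le D$ and all detectors at levels before $\ell$ are silent on $x$.

**Theorem 2** *On any K-list of at most $r$ rules and depth at most $D\le r$, LEARN-K-LIST makes at most*
$$M=2L\,(4L+1)^{D}\binom{n+K}{K}$$
*mistakes, where $L=O(rK\log n)$. Each stage takes time $(n+1)^K M\cdot\mathrm{poly}(n,r,K)$.*

**Proof:** By repeating the last rule we may assume that there are exactly $r$ rules. Fix any finite sequence of stages.

Give each absence rule $i$ the rank $d_i=D+1$. For a presence rule $i$, let $d_i\le D$ be the largest number of rules in a chain, as in Definition 1, that ends at $i$. Then:

> If a presence rule $j$ overrides a rule $i$, then $d_j<d_i$. $\quad(*)$

Call level $\ell$ *safe* for rule $i$ if, during the whole sequence, detector $(\ell,b_i,d_i)$ rejects no example satisfying $T_i$. We claim that there are levels $\lambda_1<\dots<\lambda_r\le L$ with $\lambda_i$ safe for rule $i$.

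To find them, scan the levels in increasing order, starting with $i=1$. If the current level is safe for rule $i$, name it $\lambda_i$ and go on to rule $i+1$, stopping once $\lambda_r$ is found. Otherwise *skip* the level.

Suppose level $\ell$ is skipped while we are looking for $\lambda_i$. Then at some stage detector $(\ell,b_i,d_i)$ made a wrong prediction on an example $x$ satisfying $T_i$. This example is decided by a rule $j<i$ with $b_j=1-b_i$, so $j$ overrides $i$. Since $\lambda_j<\ell$, detector $(\lambda_j,b_j,d_j)$ was silent on $x$.

Now $\lambda_j$ is safe for rule $j$, and $x$ satisfies $T_j$. By Lemma 1(a), rule $j$ cannot be an absence rule. So $d_j<d_i$ by $(*)$, and step 3 promoted detector $(\lambda_j,b_j,d_j)$ on $x$. Charge the skipped level to rule $j$.

Different skipped levels come from different stages, because each mistake causes a rejection at only one level. By Lemma 2(a), each rule is charged at most $\Gamma$ times. Thus at most $r\Gamma$ levels are skipped. As $L=r\Gamma+r$, the scan finds all of $\lambda_1,\dots,\lambda_r$, which proves the claim.

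The last test $T_r$ is always true. By Lemma 1(a), detector $(\lambda_r,b_r,D+1)$ fires on every example. So every prediction is made by a detector, and every mistake causes a rejection.

Let $S_d$ be the number of mistakes made by detectors of rank at least $d$. There are $2L$ absence detectors, so Lemma 1(b) gives
$$S_{D+1}\le 2L\binom{n+K}{K}.$$
For $d\le D$, detectors of rank $d$ are promoted only after a mistake by a detector of larger rank, and at most $L$ of them are promoted each time. By Lemma 2(b), together they make at most $4L\,S_{d+1}$ mistakes. Hence $S_d\le(4L+1)S_{d+1}$, and $S_1\le M$.

For the running time, the absence detectors store at most $M$ examples in all, and each detector searches at most $(n+1)^K$ sets. The presence detectors receive at most $LDM$ promotions, so they store at most $3n^K LDM$ terms. Each weight is less than 2 and is a multiple of $(2n(n+1))^{-K}$. The time bound follows. ∎

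**Corollary 1** *For fixed $K$, the following are learnable in polynomial time in the infinite attribute model.*

*(a) Formulas $F_1\wedge(G_1\vee(F_2\wedge(G_2\vee\cdots)))$ of any nesting depth, where each $F_i$ is a monotone K-CNF and each $G_i$ is an arbitrary K-DNF, and the complements of such formulas.*

*(b) All monotone functions computed by 1-decision lists.*

*(c) For a given attribute set $V$, K-decision lists whose labels form a constant number of runs once we ignore every rule whose unnegated attributes all lie in $V$. Here the bounds are also polynomial in $|V|$.*

**Proof:** For (a), replace $F_i$ by the absence rule $(\neg F_i,0)$, and replace $G_i$ by one rule of label 1 for each of its terms. All presence rules have the same label, so $D=1$ suffices. Complementing the formula only exchanges the labels.

For (b), simplify the list so that no attribute occurs twice and the last rule before the default disagrees with the default. Then for each non-default rule $i$ there is an input on which making its literal true changes the output from $1-b_i$ to $b_i$. Monotonicity forces every unnegated literal to have label 1. Again $D=1$ suffices.

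For (c), introduce a new attribute $a'$ for each $a\in V$, and add it to exactly those examples that lack $a$. Replace each unnegated occurrence of $a$ by $\overline{a'}$. Examples now have size at most $n+|V|$, and the ignored rules have become absence rules. ∎

Part (a) includes K-CNF and K-DNF. Part (c) gives bounded alternation when $V$ is empty, and Rivest's whole class when $V$ is the attribute set of the standard model.

## 4 Doing without membership queries

Blum (1992) gives two general methods for passing from the standard model to the infinite one. The first uses membership queries. The second runs the Halving Algorithm over all choices of $r$ relevant attributes.

Without queries, the specialized methods for parities and threshold functions are also exponential in $r$. Winnow's bound for threshold functions is $2^{O(r\log r)}\log n$ mistakes. The parity algorithms of Klivans and Servedio (2006) and Buhrman et al. (2010) lead to time $(nr)^{O(r)}$. We reduce the exponent to $O(\sqrt r)$.

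**Definition 2** *Let $C(m,r)$ consist of the functions $v\mapsto f(\{a_i:v_i=1\})$ on $\{0,1\}^m$, where $f\in C$ has at most $r$ relevant attributes and $a_1,\dots,a_m$ is any sequence of distinct attributes. The class $C$ is* linearly learnable *if a deterministic algorithm learns $C(m,r)$ with at most $m\cdot\mathrm{poly}(r,\log m)$ mistakes, in time $\mathrm{poly}(m,r)$ per stage.*

**Theorem 3** *Let $C$ be linearly learnable and let $J$ be an integer with $1\le J\le r$. The concepts of $C$ with at most $r$ relevant attributes are learnable in the infinite attribute model, without queries, with $(nr)^{O(J)}$ mistakes and time $(nr)^{O(J+r/J)}$ per stage.*

Taking $J=\lceil\sqrt r\,\rceil$ makes both bounds $(nr)^{O(\sqrt r)}$. Taking $J$ to be a large constant gives polynomially many mistakes in time $(nr)^{\varepsilon r+O(1)}$, for any fixed $\varepsilon>0$.

The idea is to sort attributes by how often they have occurred in mistakes. The frequent ones are few, so they can be handed to the standard algorithm. The rare relevant ones spoil few examples, so that algorithm need only be restarted occasionally. These two estimates suffice when there is a wide gap between frequent and rare. Among $J$ possible gaps, one contains at most $r/J$ relevant attributes. We guess short hash values for these and abstain on examples that might contain them.

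We hash modulo small primes, as in Fredman et al. (1984). We combine the abstaining learners by the method of specialists (Blum, 1997; Freund et al., 1997).

Let $\Lambda=(2nr)^\gamma$, for an integer constant $\gamma$ chosen below, and put
$$M=\Lambda^{J+1},\qquad m_j=nM/\Lambda^j,\qquad k=\lfloor r/J\rfloor,\qquad H=nr\lceil\log(nM)\rceil+1 .$$
Let $q=\mathrm{poly}(r,\log(nM))$ be a positive integer such that the standard algorithm makes at most $mq$ mistakes whenever $m\le nM$.

Our state changes only after a mistake. By *time $t$* we mean that $t-1$ mistakes have been made. The *count* $c(a)$ is the number of these mistakes whose example contains $a$. Attributes receive serial numbers $1,2,\dots$ as their counts become positive.

For $1\le j\le J$, an attribute is *$j$-frequent* if $c(a)\ge\Lambda^j$, and it lies in *gap $j$* if $\Lambda^{j-1}\le c(a)<\Lambda^j$. During the first $M$ mistakes, at most $m_j$ attributes become $j$-frequent. Assign them coordinates $1,2,\dots$ as they do so. Let $v_j(x)\in\{0,1\}^{m_j}$ be the indicator vector of the currently $j$-frequent attributes of $x$.

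LEARN-BY-GAPS

1. Create a *specialist* $(j,p,Q,s)$ for each $j\in\{1,\dots,J\}$, each $p$ among the first $H$ primes, each set $Q$ of at most $k$ residues modulo $p$, and each starting time $s\in\{1,\dots,M\}$. Give it weight 1 and an empty list of labeled vectors.
2. At time $t$, this specialist is *awake* on $x$ if $t\ge s$ and no attribute of $x$ lying in gap $j$ has its serial number in $Q$ modulo $p$. If awake, it runs the standard algorithm in dimension $m_j$ through its list, and votes for that algorithm's prediction on $v_j(x)$. It votes 0 if the algorithm fails or exceeds its time bound.
3. Predict by a weighted majority of the awake specialists, predicting 0 in a tie.
4. After a mistake, multiply the weight of each awake specialist by $3/2$ if it was right and by $1/2$ if it was wrong. Each wrong one appends $v_j(x)$ and the true label to its list, and empties the list if its length reaches $m_jq+1$. Then update the counts.

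**Proof of Theorem 3:** The $H$th prime is at most $H^2$, so the number of specialists is at most
$$E=JHM(H^2+1)^k .$$
On a mistake the wrong voters weigh at least as much as the right ones, so the total weight never increases. If a specialist has been right on $u$ of our mistakes and wrong on $w$ of them, then $(3/2)^u2^{-w}\le E$. Since $\log(3/2)>1/2$,
$$u+w\le3w+2\log E. \tag{1}$$

Suppose that $M$ mistakes occur. Divide the times $1,\dots,M$ into *phases*, beginning a new phase whenever the count of a relevant attribute reaches one of $\Lambda^0,\dots,\Lambda^J$. There are at most $r(J+1)+1\le3r^2$ phases.

Consider a phase beginning at time $s$. The set of relevant attributes in each gap is fixed during the phase. Choose a gap $j$ for which this set, call it $Z$, has size at most $k$. Each member of $Z$ has count below $\Lambda^j$ throughout the phase. So at most $r\Lambda^j\le rM/\Lambda$ mistakes of the phase are on examples that meet $Z$.

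For each of the $H$ primes $p$, let $Q_p$ be the set of residues of the serial numbers of $Z$, and let $\sigma_p$ be the specialist $(j,p,Q_p,s)$. We claim that some $\sigma_p$ is awake on any $x$ disjoint from $Z$. There are at most $nr$ pairs consisting of a member of $Z$ and an attribute of $x$ in gap $j$. The serial numbers in each pair differ by a nonzero amount less than $nM$, which has at most $\log(nM)$ prime divisors. So one of the $H$ primes divides none of these differences, and its specialist is awake.

Next we bound how often $\sigma_p$ is wrong on the mistakes of the phase. Call an example *spoiled* if it contains a relevant attribute of count below $\Lambda^{j-1}$. At most $r\Lambda^{j-1}$ mistakes of the phase are on spoiled examples.

Let $f$ be the target. Let $g\in C(m_j,r)$ be the function obtained from $f$ using the final assignment of coordinates, with unused coordinates assigned to distinct other attributes. If $\sigma_p$ is awake on $x$, then $x$ is disjoint from $Z$. If $x$ is also unspoiled, all its relevant attributes are $j$-frequent, and so $g(v_j(x))=f(x)$.

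Each entry in the list of $\sigma_p$ was mispredicted on the basis of the entries before it. If a list of $m_jq+1$ entries had no spoiled entry, the standard algorithm would exceed its mistake bound on $g$. So each list that is emptied contains a spoiled example, and the number of wrong votes satisfies
$$w\le(r\Lambda^{j-1}+1)(m_jq+1)\le 4rnq\,M/\Lambda .$$

The specialist $\sigma_p$ was asleep before the phase, so (1) bounds the number of mistakes of the phase on which it is awake. Summing over primes and phases gives
$$M\le3r^2\left(\frac{rM}{\Lambda}+H\Bigl(\frac{12rnqM}{\Lambda}+2\log E\Bigr)\right).$$
Since $M/\Lambda\ge1$, it follows that
$$\Lambda\le3r^2\,(r+12Hrnq+2H\log E). \tag{2}$$

Now $\log M\le2r\log\Lambda$ and $k\le r$. So the right side of (2) is at most $(2nr\log\Lambda)^{c}$, for a constant $c$ that does not depend on $\gamma$. This is at most $\gamma^c(2nr)^{2c}$, which is less than $\Lambda$ once $\gamma$ is a large enough constant. This contradicts (2), so fewer than $M=(nr)^{O(J)}$ mistakes occur.

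Finally, $H=\mathrm{poly}(n,r)$, so $E=(nr)^{O(J+r/J)}$. Each specialist, including the arithmetic on its weight, needs time $\mathrm{poly}(n,r,M)$ per stage. ∎

**Corollary 2** *Parities of $r$ attributes, and linear threshold functions of $r$ attributes with arbitrary real weights, are learnable in the infinite attribute model with mistakes and time per stage $(nr)^{O(\sqrt r)}$. For fixed $K$, the same holds for parities and weighted thresholds of $r$ clauses of at most $K$ literals.*

**Proof:** For parities on $\{0,1\}^m$, predict by linearity if the vector lies in the span of the earlier mistakes, and predict 0 otherwise. Each mistake enlarges the span, so there are at most $m$ mistakes.

For threshold functions we use the reduction of Maass and Turán (1994) to Vaidya's (1996) algorithm. That algorithm is given a separation oracle for a convex set in $\mathbb R^{d}$ which lies within distance $2^\lambda$ of the origin and contains a ball of radius $2^{-\lambda}$, where $\lambda\ge\log d$. It finds a point of the set in polynomial time with $O(d\lambda)$ oracle calls.

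A threshold function of at most $r$ variables has integer weights and a half-integer threshold of magnitude $2^{O(r\log r)}$ (Muroga, 1971). Changing each of the $m$ weights and the threshold by at most $1/(4(m+1))$ does not change the function. Take this small cube as the convex set, and use the algorithm's current query point as the hypothesis. A mistake supplies a separating hyperplane. So there are $O(m(r\log r+\log m))$ mistakes. Both classes are therefore linearly learnable, and Theorem 3 applies.

For the last statement, treat each set of at most $K$ attributes, including the empty set, as a new attribute that is present when all its members are. Examples now have size at most $(n+1)^K$. A clause is an integer linear combination of at most $2^K$ new attributes. The target thus becomes a parity or a threshold function of at most $2^Kr$ attributes. ∎

There is cryptographic evidence that $\sqrt r$ is the right exponent for parities. Boyle et al. (2020) propose the weak pseudorandom function
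$$\bigoplus_{i\le t}\ \bigoplus_{j\le w}\ [\,y_{ij}=z_{ij}\,],$$
where the input blocks $y_{ij}$ and the key blocks $z_{ij}$ have $i$ bits each. With the triples $(i,j,y_{ij})$ as attributes, this is a parity with $n=r=tw$. If its security is exponential in $t$ for some $w=\Theta(t)$, then no learner can have both mistakes and time $2^{o(\sqrt r)}\mathrm{poly}(n)$.

## 5 Conclusions

Polynomial-time learning in the infinite attribute model extends to decision lists with unboundedly many alternations, provided that chains of overriding presence rules have bounded length. Rules that test for absence may be placed freely, because sparse examples can refute them only boundedly often. For parities and threshold functions, sorting attributes by frequency replaces membership queries at a cost exponential in about $\sqrt r$.

Two questions remain. The first is Blum's, which Theorem 2 answers only for constant $D$: can all decision lists be learned in polynomial time? The second is whether threshold functions can be learned faster than parities. Our proof uses nothing about them beyond their nearly linear mistake bound.
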